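# Query Bounds for Estimating Graphlet Statistics When the Subgraph Walk Mixes

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Li, Wang and Lui estimate $k$-node graphlet concentrations with a random walk on the connected $d$-node subgraphs of a network. We ask how many neighbor-list queries *any* crawler needs when it is told that the network has at most $n$ nodes and that this walk mixes within $\tau$ steps. Fix $2\le d\le k-2$ and let $\tau\ge\log^5 n$. For every graphlet and a small constant additive error, the answer is
$$\min\Big\{n,\ \ \tau\, n^{\frac{k-1-d}{k-1}},\ \ \tau\big(n\,\tau^{\frac{d}{d-1}}\big)^{\frac{k-1-d}{k}}\Big\}$$
up to polylogarithmic factors. Rapid mixing therefore leaves a cost of $n^{1-(d+1)/k}$, and this cost initially grows faster than linearly in $\tau$. We also treat small errors $\epsilon\ge n^{-1/2}$. There our bounds match up to polylogarithmic factors if $\tau$ is polylogarithmic or the subgraph relationship graph has near-linear size, and otherwise differ by at most a further factor $\sqrt\tau$. The upper bound comes from a new crawler. For suitable $\tau$, the original estimator needs polynomially more steps in the worst case, even with both of its optimizations.

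## 1. Introduction

The concentration of a graphlet is its share among the connected induced $k$-node subgraphs of a graph $G$. When $G$ can only be reached through an API that returns neighbor lists, concentrations are usually estimated by random walks. The framework of Chen, Li, Wang and Lui [7] walks on the graph $G^{(d)}$ of connected $d$-node subgraphs and re-weights the nodes covered by $k-d+1$ consecutive states. We call this estimator $SRW(d)$. The case $d=k-1$ is due to Wang et al. [18]. The smaller values were introduced in [7], which recommends $d=2$ for $k=4,5$.

For relative error $\epsilon$, constant confidence and a stationary start, Theorem 3 of [7] asks for
$$O\Big(\frac{W}{\Lambda}\cdot\frac{\tau}{\epsilon^2}\Big)\tag{1}$$
steps. Here $\tau$ is the mixing time on $G^{(d)}$, $1/W$ is the smallest probability of a block of consecutive states, and $\Lambda$ is a weighted graphlet count.

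**Research Problem.** Is the factor $W/\Lambda$ a weakness of this estimator, or must every method pay it? We keep the hypothesis of (1), a bound on the mixing time of $G^{(d)}$, and allow arbitrary adaptive crawlers.

**Challenges.** The usual lower bound for counting stars hides one node of large degree among nodes of small degree. For $d\ge2$, such a node traps the walk on $G^{(d)}$, so the example violates a rapid mixing hypothesis. A hard instance must hide many graphlets in a region that the walk leaves quickly. An optimal crawler must exploit the same restriction to find nodes that the walk never visits. It must then weigh them against the rest of a graph whose size it does not know.

### 1.1 Related Works and Existing Problems

Waddling [12] and lifting [17] grow graphlets from a walk on $G$, with guarantees that involve the largest degrees. The mixing time of subgraph walks was studied in [1, 5, 6, 16]. The strongest result we know is Bressan's [5], for a variant in which adjacent subgraphs have a connected intersection. He samples a nearly uniform graphlet in time $\tilde O(t(G)\rho^{k-2})$, where $t(G)$ is the mixing time of $G$ and $\rho$ is the ratio of its extreme degrees. Mixing lower bounds concern particular walks and leave room for better crawlers.

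Lower bounds under crawling or random walk access are known for node sampling and node averages [8], and for graph size [3, 13]. Bera and Seshadhri [4] count triangles by crawling. Star counting is well understood when random nodes or edges are available [2, 11]. None of these works assumes that $G^{(d)}$ mixes quickly, and to our knowledge the complexity under that assumption was open.

We borrow several ideas. Hiding structure behind a few edges appears in [8, 13], and treating large degrees separately appears in [11]. Size estimation by collisions, and its limits, are studied in [3, 14]. Our rejection sampler from a node of largest degree follows the idea of [5], and our mixing proof uses the path comparison method of [9].

### 1.2 Our Contributions

Let $a=k-1-d\ge1$, and define
$$D_\tau(T)=\min\Big\{T^{\frac1{k-1}},\ \big(T\tau^{\frac d{d-1}}\big)^{\frac1k}\Big\},$$
$$\Phi=\max\Big\{D_\tau(\epsilon^2n)^a,\ \min\big\{D_\tau(n)^a,\ \epsilon\sqrt{n/\tau}\big\}\Big\},\qquad Q_\tau=\min\Big\{n,\ \frac{\tau\,\Phi}{\epsilon^2}\Big\}.\tag{2}$$
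The statements below are for fixed $2\le d\le k-2$, large $n$, $\tau\ge\log^5n$, and a small additive error $\epsilon\ge n^{-1/2}$. They ignore polylogarithmic factors.

**A lower bound for all crawlers.** Estimating the concentration of any one graphlet takes $Q_\tau$ queries (Theorem 4).

**A new crawler.** All concentrations can be estimated with $Q_\tau$ queries if at least one of $1/\epsilon$, $\tau$ and $m/n$ is polylogarithmic. Here $m$ bounds the number of edges of $G^{(d)}$. In general our crawler loses at most a factor $\sqrt\tau$ (Theorem 6).

**The room for improvement.** Suppose that $SRW(d)$ can sample every graphlet type, as it can for $d=2$ and $k=4,5$. At constant error, its worst case can be improved by a factor $n^{a^2/(k(k-1)^2)}$ for a suitable $\tau$. With repeated queries cached, no $\tau$ allows more (Theorem 7).

The table shows the two cases recommended in [7]. Its last row is for $\tau\le n^{1/6}$ and $\tau\le n^{1/8}$ respectively.

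| $d=2$ | $k=4$ | $k=5$ |
|---|---|---|
| Best crawler, polylogarithmic $\tau$ | $\min\{n^{1/4}/\epsilon^2,\ \sqrt n/\epsilon\}$ | $\min\{n^{2/5}/\epsilon^2,\ \sqrt n/\epsilon\}$ |
| Best crawler, constant $\epsilon$ | $\min\{n,\ \tau^{3/2}n^{1/4},\ \tau n^{1/3}\}$ | $\min\{n,\ \tau^{9/5}n^{2/5},\ \tau n^{1/2}\}$ |
| Steps of $SRW(2)$, constant $\epsilon$ | $\min\{\tau^{7/4}n^{1/4},\ \tau n^{1/3}\}$ | $\min\{\tau^{13/5}n^{2/5},\ \tau n^{1/2}\}$ |

Section 2 fixes the model. Sections 3 and 4 present the hard instances and the crawler, Section 5 returns to $SRW(d)$, and Section 6 concludes. The longer proofs are in the appendix.

## 2. Preliminary

### 2.1 Notations and Definitions

The graph $G=(V,E)$ is simple and connected, with at least $k$ nodes, and $d_v$ is the degree of $v$. We fix $2\le d\le k-2$. The symbols $\lesssim$, $\asymp$, $O$ and $\Omega$ hide constants that depend only on $k$.

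**Subgraph relationship graph.** A *state* is a connected set of $d$ nodes. Two states are adjacent in $G^{(d)}$ when they share $d-1$ nodes, and $R^{(d)}$ is the resulting edge set. For a state $X$, let $d_X$ be its degree in $G^{(d)}$ and let $\Delta_X=\max_{v\in X}d_v$. The set of states containing $v$ is $A_v$.

**Problem definition.** Let $C_i$ count the connected $k$-sets that induce the $i$-th graphlet. Put $C=\sum_iC_i$ and $c_i=C_i/C$. The class $\mathcal G(n,m,\tau)$ consists of the graphs with $|V|\le n$ and $|R^{(d)}|\le m$ for which the simple random walk on $G^{(d)}$ has mixing time at most $\tau$. We allow $m=\infty$.

A *crawler* knows $n,m,\tau,\epsilon$ and the name of one seed node. It may query any node whose name it has seen, and it receives the full neighbor list. Its memory and computation are unrestricted. It must achieve additive error $\epsilon$ with probability at least $2/3$, for every graph in the class, every seed and every naming of the nodes.

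**Degree moments.** Let $M_j=\sum_vd_v^j$ and $\bar D=(M_{k-1}/M_d)^{1/a}\ge1$.

**Lemma 1.**

(a) *At most $(j-1)!\,b^{j-1}$ connected $j$-sets contain a given node and have all degrees at most $b$. Hence $\sum_X\Delta_X^j\lesssim M_{d-1+j}$.*

(b) *$\max\{\Delta_X/d,\ \Delta_X-d+1\}\le d_X\le d^2\Delta_X$.*

(c) *$|R^{(d)}|\asymp M_d$ and $C\asymp M_{k-1}$. Also $\sum_{X\in A_v}d_X\gtrsim d_v^d$, and the two sides have the same order if $v$ has maximum degree.*

(d) *$M_d\le n\bar D^d$ and $M_{d+1}\le\bar DM_d$.*

**Proof.** For (a), grow the set by repeatedly choosing a member and one of its neighbors. For (b), each outside neighbor $y$ of $X$ gives between $1$ and $d$ adjacent states, because a spanning tree of $X\cup\{y\}$ has a leaf other than $y$. There are between $\max\{1,\Delta_X-d+1\}$ and $d\Delta_X$ such $y$. For (c), use (a), (b), and the fact that $v$ lies in at least $\max\{1,\binom{d_v}{j-1}\}$ connected $j$-sets for $j\le k$. Part (d) is Jensen's inequality, applied to the uniform distribution and to the distribution $d_v^d/M_d$. ∎

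### 2.2 Random Walk and Mixing Time

The walk on $G^{(d)}$ has stationary distribution $\pi(X)=d_X/2|R^{(d)}|$. Its mixing time $\tau_{\rm mix}$ is taken at variation distance $1/8$ from the worst start. We use two standard facts [15, Chapters 4 and 12]. First, the distance is at most $\eta$ after $\tau_{\rm mix}\lceil\log_2(1/\eta)\rceil$ steps. Second, if $\lambda$ is the largest modulus of a nontrivial eigenvalue, then
$$\frac1{1-\lambda}\ \lesssim\ \tau_{\rm mix}\ \lesssim\ \frac{\log(8/\min_X\pi(X))}{1-\lambda}.\tag{3}$$

An *expander* means a member of a fixed family of $4k$-regular graphs, of all large orders, with spectral gap $\Omega(1)$. We also use that the union of three uniform perfect matchings has spectral gap $\Omega(1)$ with probability tending to one [10].

## 3. General Lower Bound

### 3.1 Basic Idea

The walk gives a node a weight of about $d_v^d$, while the node's share of the graphlets is about $d_v^{k-1}$. A dense region can therefore hold many graphlets and still be rarely visited. To let the walk escape, we connect this region to a sparse graph through levels. The degree halves from one level to the next, and all levels have comparable total weight.

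The following criterion reduces mixing on $G^{(d)}$ to a calculation on nodes. For $f:V\to\mathbb R$, let
$$\mathcal E(f)=\sum_{uv\in E}\min\{d_u,d_v\}^{d-1}(f(u)-f(v))^2 .$$

**Lemma 2.** *Let $G$ have at most $n$ nodes and minimum degree at least $3d$, and let $\kappa\ge1$. Suppose that for every $f$ there is a number $\mu$ with $\sum_vd_v^d(f(v)-\mu)^2\le\kappa\,\mathcal E(f)$. Then $\tau_{\rm mix}\lesssim\kappa\log n$.*

### 3.2 Tower Graphs

A *tower* of height $h$ is built on the complete $2^{d+1}$-ary tree. A tree vertex at height $j$ becomes a clique of $x_j=4k\cdot2^j$ nodes, called a *cell*. Each cell is completely joined to its parent. Let $U$ be the number of nodes at height $0$. Nodes at height $j$ have degree $\asymp x_j$, so every level has $\sum d_v^d\asymp U$.

**Definition 1.** A *tower graph with parameter $t\ge1$* has the following parts.

* **Towers.** There are any number of towers of height $h$. In each, $p=\lceil U/t\rceil$ fixed nodes of height $0$ are joined by one edge each to nodes of the bulk, called *anchors*. All anchors are distinct.
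* **Hubs.** There may be disjoint families of $\sigma$ cells, all of one size $b$. Each family is completely joined to its own $N$ new, pairwise non-adjacent nodes, called *hubs*. We require $\sigma^{d-1}\le t$ and $N\sigma^{d-1}\le b$.
* **Bulk.** This is a connected graph with degrees between $3d$ and $O(1)$. For every $f$ there must be a $\mu$ with
$$\sum_{v\in\text{bulk}}(f(v)-\mu)^2\lesssim t\,\mathcal E(f),\qquad\sum_{v\text{ anchor}}(f(v)-\mu)^2\lesssim\mathcal E(f).\tag{4}$$

**Lemma 3.** *A tower graph with parameter $t$ and at most $n$ nodes has $\tau_{\rm mix}\lesssim t\log^4n$.*

Lemmas 2 and 3 are proved in Appendix A.

***Example:*** Let $k=4$, $d=2$ and $t=1$. A tower whose top cell has $n^{1/4}$ nodes holds $\Theta(n)$ graphlets, as many as an expander on $n$ nodes. It has only $\Theta(n^{3/4})$ anchors. If they are placed at random in the expander, finding one takes $\Omega(n^{1/4})$ queries, although $G^{(2)}$ mixes in polylogarithmic time.

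### 3.3 Bound on the Number of Queries

**Theorem 4.** *Fix $2\le d\le k-2$ and a $k$-node graphlet $g$. There is $\epsilon_0>0$ such that the following holds for large $n$, $\tau\ge\log^5n$ and $n^{-1/2}\le\epsilon\le\epsilon_0$. Every crawler that estimates the concentration of $g$ within $\pm\epsilon$ on $\mathcal G(n,n,\tau)$ makes $\Omega(Q_\tau/\log^{12}n)$ queries in the worst case.*

***Remarks:*** The proof is in Appendix B. The two terms of $\Phi$ come from two obstacles. In the first, about $\epsilon^{-2}$ small towers are hidden and the crawler must find a constant fraction of them. In the second, one large tower is given to the crawler for free, and the difficulty is to measure the bulk against it. A relative error $\epsilon$ is also an additive error $\epsilon$, so the theorem applies to relative error as well.

## 4. Improved Estimation

### 4.1 The Rim of a Node

Mixing forces every node of large degree to be either visited often or approached often. Let $b_v=\xi_0\,d_v\,\tau^{-1/(d-1)}$ for a small constant $\xi_0$. The *rim* of $v$ consists of the states $X\not\ni v$ that contain a neighbor of $v$ and have $\Delta_X\ge b_v$.

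**Lemma 5.** *If $\tau_{\rm mix}\le\tau$ and $\pi(A_v)\le1/2$, then the rim of $v$ has $\Omega(d_v^d/\tau)$ states, and*
$$\pi(\text{rim of }v)\ \gtrsim\ \frac{d_v^{d+1}}{\tau^{d/(d-1)}M_d}.$$

**Proof.** Start the walk from $\pi$ conditioned on $A_v$. After $\tau$ steps it is outside $A_v$ with probability at least $3/8$. If $e$ edges leave $A_v$, each step leaves it with probability at most $e/\sum_{X\in A_v}d_X$. Thus $e\gtrsim d_v^d/\tau$.

The outer end of such an edge contains a neighbor of $v$, and it meets at most $d$ of these edges. By Lemma 1(a), at most $d_v(d-1)!\,b_v^{d-1}$ outer ends have $\Delta_X<b_v$. For small $\xi_0$ this is at most half of them. Each of the others has $d_X\ge b_v/d$. ∎

### 4.2 Sampling Primitives

**State sample.** Walk for $O(\tau\log n)$ steps. We draw only polynomially many samples, so we may treat them as independent and stationary at a total cost of $0.01$ in probability.

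**Node sample.** Let $\mathcal S_v$ be the family of states formed by $v$ and $d-1$ of its neighbors. If $d_v<d-1$, let it instead contain one state, the first $d$ nodes of a fixed breadth-first search from $v$. Then $|\mathcal S_v|\asymp d_v^{d-1}$.

Given a state sample $X$, return each $v$ satisfying $X\in\mathcal S_v$ with probability $d_v^d/(\xi_1d_X|\mathcal S_v|)$, and otherwise return nothing. By Lemma 1(b), these probabilities sum to at most one for a large constant $\xi_1$. Overall, $v$ is returned with probability $d_v^d/Z$, where $Z=2\xi_1|R^{(d)}|\asymp M_d$ is unknown.

**Grow$(v,j)$.** Start from $\{v\}$. In each of $j-1$ rounds, pick a uniform member and a uniform index in $\{1,\dots,d_v\}$, and add that member's neighbor with that index. Fail if the neighbor does not exist, is already present, or has degree above $d_v$. Accept only if the sequence of choices is the lexicographically first one producing the final set.

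This takes $O(1)$ queries. It returns each connected $j$-set that contains $v$ and has all degrees at most $d_v$ with probability exactly $1/((j-1)!\,d_v^{j-1})$.

The *owner* of a set is its node of largest degree, with ties broken by name. Let $I_i(v)$ indicate that Grow$(v,k)$ returns a set of type $i$ owned by $v$.

### 4.3 The Crawler

Let $\Phi'$ be defined as $\Phi$ in (2), with $\sqrt{n/\tau}$ replaced by $\sqrt{\min\{m/\tau,\,n\}}$. Put $r=\lceil\xi_2\epsilon^{-2}\rceil$ and $s=\lceil\xi_3\Phi'\epsilon^{-2}\log n\rceil$ for constants $\xi_3\gg\xi_2\gg1$.

**Algorithm 1.**

1. **Discover.** Draw $s$ state samples and concatenate the neighbor lists of their nodes. Query $s$ uniform entries of this list. Continue by breadth-first search until at least $\min\{|V|,\tau s\}$ nodes have been queried. Let $S$ be the set of queried nodes and $v^*$ a node of largest degree in $S$. Let $\mathcal R$ be the set of states in the rim of $v^*$ with $\Delta_X\le d_{v^*}$.

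2. **Calibrate.** Repeat each experiment below until it has $r$ successes or its budget runs out. In the first case it is *complete*, and we estimate its success probability by $r$ divided by the number of trials. If A is complete, or both B and C are, solve for an estimate $\hat Z$ of $Z$. Otherwise reset $S=\emptyset$ and put $\hat Z=1$.

   | | Trial | Success probability | Budget |
   |---|---|---|---|
   | A | A node sample lies in $S$ | $\sum_{v\in S}d_v^d/Z$ | $s$ |
   | B | A state sample $X$ lies in $\mathcal R$, and a coin of bias $b_{v^*}/(d\,d_X)$ shows heads | $\xi_1b_{v^*}\lvert\mathcal R\rvert/(dZ)$ | $s$ |
   | C | Grow$(v^*,d+1)$ returns $X\cup\{v^*\}$ with $X\in\mathcal R$ | $\lvert\mathcal R\rvert/(d!\,d_{v^*}^d)$ | $\tau s$ |

3. **Estimate.** Let $Y_i$ be the average of $(k-1)!\,d_v^aI_i(v)$ over $s$ fresh node samples, counting zero when nothing is returned or $v\in S$. Next draw $s$ nodes $v\in S$ with probabilities proportional to $d_v^{k-1}$. Let $Y_i'$ be the average of $(k-1)!\,I_i(v)\sum_{u\in S}d_u^{k-1}$ over them, or zero if $S$ is empty. Normalize the vector $(\hat ZY_i+Y_i')_i$ to sum to one, and return it.

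**Theorem 6.** *Fix $2\le d\le k-2$. Let $n\le m\le\infty$, $\tau\ge1$ and $n^{-1/2}\le\epsilon\le1$. On $\mathcal G(n,m,\tau)$, Algorithm 1 estimates all concentrations within $\pm\epsilon$ with probability at least $2/3$. It makes $O(\tau\Phi'\epsilon^{-2}\log^2n)$ queries counted with repetition, of which at most $n$ are distinct.*

***Remarks:*** The proof is in Appendix C. The definitions give $\Phi'/\Phi\le\min\{\sqrt{m/n},\ \sqrt\tau,\ \epsilon^{-2}\}$. Theorems 4 and 6 therefore match in the three cases listed in Section 1.2. Since $|V|\lesssim|R^{(d)}|$, they also match throughout the range of Theorem 4 if the size of the input is measured by $|R^{(d)}|$ alone.

## 5. Comparison with the Subgraph Walk Estimator

Let $l=k-d+1$, and let $\pi_e$ be the stationary law of $l$ consecutive states. Let $\alpha_i$ be the number of such blocks that cover a given copy of the $i$-th graphlet. $SRW(d)$ gives each observed block that covers a copy the weight $1/(\alpha_i\pi_e)$, and then normalizes.

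Two optimizations are proposed in [7]. Corresponding state sampling (CSS) replaces $\alpha_i\pi_e$ by the total probability of the blocks covering the same copy. The non-backtracking variant (NB) forbids immediate returns and uses $d_X-1$ in place of $d_X$ in the weights. Define
$$\hat D=\min\Big\{n^{\frac1{k-1}},\ \big(n\,\tau^{\frac{k-1}{d-1}}\big)^{\frac1k}\Big\}.$$

**Theorem 7.** *Fix $2\le d\le k-2$ and start the walk from stationarity.*

(a) *On $\mathcal G(n,\infty,\tau)$ we have $W/C\lesssim\hat D^a$, where $W=\max1/\pi_e$. If all $\alpha_i>0$, then $SRW(d)$, with or without CSS, reaches additive error $\epsilon$ in $O(\tau\hat D^a/\epsilon^2)$ steps.*

(b) *Let $n$ be large, $\log^5n\le\tau\le n^{(d-1)/(d(k-1))}$, and $\epsilon$ a small constant. For every graphlet, $SRW(d)$ needs $\tau\hat D^a/\log^{O(1)}n$ steps on $\mathcal G(n,n,\tau)$, with or without CSS and NB.*

***Remarks:*** The proof is in Appendix D. At constant error, the possible gain over $SRW(d)$ is $(\hat D/D_\tau(n))^a$. This equals one above the range in (b). It is largest at $\tau=n^{(d-1)/(k-1)^2}$, where it equals $n^{a^2/(k(k-1)^2)}$. For $d=2$ this is $n^{1/36}$ when $k=4$ and $n^{1/20}$ when $k=5$.

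## 6. Conclusion

For fixed $2\le d\le k-2$, rapid mixing of $G^{(d)}$ brings the cost of estimating graphlet concentrations to constant accuracy down to $n^{1-(d+1)/k}$, and no crawler does better in the worst case. The estimator of [7] attains this exponent whenever it can sample every graphlet type. Its dependence on the mixing time is not optimal, and we determined the optimal one up to polylogarithmic factors. Two questions remain open: the factor $\sqrt\tau$ between our bounds when $m/n$, $\tau$ and $1/\epsilon$ are all large, and the optimal cost of relative error for rare graphlets.

## Appendix

### A. Mixing Time of Tower Graphs

**Proof of Lemma 2.** For a function $F$ on states, let $\mathcal E'(F)=\sum_{XY\in R^{(d)}}(F(X)-F(Y))^2$. Let $f(v)$ be the mean of $F$ over $\mathcal S_v$, and let $v_X$ be the owner of $X$. We claim that
$$\sum_X\Delta_X\big(F(X)-f(v_X)\big)^2\lesssim\mathcal E'(F),\qquad\mathcal E(f)\lesssim\mathcal E'(F).\tag{5}$$
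In both cases we apply Jensen's inequality and then Cauchy–Schwarz along paths of length $O(1)$. It suffices to show that each edge of $G^{(d)}$ carries total weight $O(1)$.

For the first inequality, let $v=v_X$ and $Y\in\mathcal S_v$. Remove the nodes of $X\setminus Y$ in order of decreasing distance from $v$ in $G[X]$, replacing each by a node of $Y\setminus X$. All intermediate sets are connected. This path has weight $d_v/|\mathcal S_v|\asymp d_v^{2-d}$.

An edge on the path determines $d+1$ nodes of $X\cup Y$, including $v$. At most $d-2$ nodes remain. They can be listed so that each is adjacent to an already known node of $X$, whose degree is at most $d_v$. Hence $O(d_v^{d-2})$ pairs $(X,Y)$ use the edge for each of the $O(1)$ choices of $v$.

For the second inequality, take $uv\in E$ and independent uniform $Y\in\mathcal S_u$ and $Y'\in\mathcal S_v$. If $v\notin Y$, exchange a node of $Y\setminus\{u\}$ for $v$. Treat $Y'$ symmetrically. Join the two resulting states by exchanging their other nodes one at a time.

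The $d+1$ nodes of any edge on this path include $u$ and $v$ and lie in $Y\cup Y'$. A given edge is therefore used with probability $O(\min\{d_u,d_v\}^{-(d-1)})$, and only for $O(1)$ pairs $uv$. This proves (5).

By Lemma 1, inequality (5) and the hypothesis,
$$\sum_Xd_X(F(X)-\mu)^2\lesssim\mathcal E'(F)+\sum_vd_v^d(f(v)-\mu)^2\lesssim\kappa\,\mathcal E'(F).$$
So the second eigenvalue of the walk is at most $1-\Omega(1/\kappa)$.

The adjacency matrix of $G^{(d)}$ plus $dI$ is the Gram matrix of the incidence vectors between states and $(d-1)$-sets, so it is positive semidefinite. Since $d_X\ge2d$, every eigenvalue of the walk is at least $-1/2$. Now apply (3). ∎

**Proof of Lemma 3.** Take $\mu$ from (4), and put $H=h+1=O(\log n)$. Let $f_z$ be the mean of $f$ on a cell $z$, and give $z$ the weight $|z|^{d+1}$.

The terms of $\mathcal E(f)$ inside $z$ bound $|z|^d\sum_{v\in z}(f(v)-f_z)^2$ up to a constant. The terms between $z$ and its parent $z'$ bound $|z|^{d+1}(f_z-f_{z'})^2$ likewise. The subtree rooted at $z$ has total weight at most $H|z|^{d+1}$. Write $f_{\mathcal T}$ for the mean on the top cell of a tower $\mathcal T$. Cauchy–Schwarz along the paths to the top gives
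$$\sum_{\mathcal T}\sum_{v\in\mathcal T}d_v^d(f(v)-f_{\mathcal T})^2\lesssim H^2\mathcal E(f).\tag{6}$$

For an edge from $u\in\mathcal T$ to an anchor $u'$, write
$$f_{\mathcal T}-\mu=(f_{\mathcal T}-f(u))+(f(u)-f(u'))+(f(u')-\mu).$$
Square and sum over these edges. By (4) and (6), $p\sum_{\mathcal T}(f_{\mathcal T}-\mu)^2\lesssim H^2\mathcal E(f)$. A tower has $\sum d_v^d\lesssim HU\le Htp$, so
$$\sum_{\mathcal T}\sum_{v\in\mathcal T}d_v^d(f(v)-\mu)^2\lesssim tH^3\mathcal E(f).\tag{7}$$

A hub $v$ has $\sigma b$ neighbors, each of degree $\asymp b$, and
$$d_v^d(f(v)-\mu)^2\le2(\sigma b)^{d-1}\sum_{u\sim v}\big[(f(v)-f(u))^2+(f(u)-\mu)^2\big].$$
Summed over the hubs, the first terms give $O(\sigma^{d-1}\mathcal E(f))=O(t\,\mathcal E(f))$. The second terms are bounded by (7), because $N(\sigma b)^{d-1}\le b^d$. Together with (4), this shows that Lemma 2 applies with $\kappa=O(t\log^3n)$. ∎

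### B. Proof of Theorem 4

Let $t=\lfloor\tau/(\xi\log^4n)\rfloor\ge1$ for a large constant $\xi$. By Lemma 3, tower graphs with parameter $t$ mix within $\tau$ steps. Every exponent of $\tau$ in $Q_\tau$ is at most $3$, so it suffices to prove the bound $\Omega(Q_t)$.

Our instances have $M_{k-1}\asymp n$. After scaling their size by a constant, Lemma 1 gives $|V|,|R^{(d)}|\le n$. We may also assume that $\epsilon^2n$ exceeds a large constant. Indeed, multiplying $\epsilon$ by a constant only makes the problem easier, and changes $Q_t$ by a constant factor.

**The gadget.** Given $T\ge1$, let $\sigma$ be the largest power of $2^{d+1}$ not exceeding $\min\{t^{1/(d-1)},\,T^{1/(d(k-1))}\}$. Let $b$ be the smallest cell size with $b^k\sigma^{k-d}\ge T$. Then
$$b^k\sigma^{k-d}\asymp T,\qquad b\ge\sigma^{d-1},\qquad\sigma b\asymp(T\sigma^d)^{1/k}\asymp D_t(T).$$
Take the tower that has exactly $\sigma$ cells of size $b$, and join these cells to $N=\lfloor b/\sigma^{d-1}\rfloor$ hubs. Call the result a *$T$-gadget*.

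It has $U\asymp\sigma b^{d+1}\asymp T/D_t(T)^a$. The hubs contribute $N(\sigma b)^{k-1}\asymp T$ to $M_{k-1}$. The tower contributes $O(Ux_h^a)=O(T)$, because $x_h\le\sigma b$. So the gadget has $\Theta(T)$ connected $k$-sets, and
$$p\ \lesssim\ 1+\frac{T}{t\,D_t(T)^a}.\tag{8}$$

**Decorated expanders.** A *tail* is a row of $k$ cliques of size $4k$, with consecutive cliques completely joined. Its *tip* is a fixed node of the last clique. To *decorate* an expander, attach two private pieces to each node by one edge each: a tail, at its first clique, and a copy of a fixed graph $J$. The result has bounded degree and spectral gap $\Omega(1)$.

All further edges will be attached at tips, at most one per tip. A connected $k$-set that uses such an edge cannot pass through the tail. Hence graphlet counts do not depend on which tips are used, and the counts of sets that meet a gadget do not depend on $J$.

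There are two choices of $J$. The first replaces each node of $g$ by $L$ independent copies. At least a fraction $k!/k^k$ of its connected $k$-sets induce $g$. The second is $K_L$, or $K_{L,L}$ if $g$ is a clique, and has no induced $g$.

Either choice has $\Omega(L^k)$ connected $k$-sets. The bulk has only $O(L^{k-1})$ others per expander node. For a large constant $L$, the two resulting concentrations of $g$ in the bulk differ by at least $2\gamma$, where $\gamma=k!/(8k^k)$.

Let $\beta\asymp T$ count the connected $k$-sets that meet a gadget, and let $\rho'$ be the fraction of them that induce $g$. Choose $J$ so that the bulk concentration $\rho$ satisfies $|\rho-\rho'|\ge\gamma$. If the bulk has $B$ connected $k$-sets and $z$ gadgets are attached, the concentration of $g$ is exactly
$$\frac{\rho B+\rho'z\beta}{B+z\beta}.\tag{9}$$

**First obstacle: many gadgets.** The bulk is one decorated expander with $\nu\asymp n$ tips, so (4) holds. Take $K$ potential $T$-gadgets, where $T$ is a small constant times $\nu/K$, so that $Kp\le\nu/4$. Assign their anchors to distinct uniformly random tips. Include each gadget independently with probability $1/2$. The seed lies in the bulk.

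Since $K\beta\asymp B$, expression (9) is monotone in $z$, with increments of size at least $\gamma'/K$. Here $\gamma'>0$ is a constant independent of $K$. Choose $K=\lfloor(\gamma'/(40\epsilon))^2\rfloor$, which is at least $200$ for small $\epsilon_0$.

When the crawler queries an anchor of a potential gadget, reveal all anchors of that gadget and whether it is present. Suppose that it makes $q\le\nu/(20p)$ queries. Given the past, unrevealed anchors are uniform among at least $\nu/2$ tips. Each query thus reveals a new gadget with probability at most $2Kp/\nu$. By Markov's inequality, more than $K/2$ gadgets are revealed with probability at most $1/5$.

Otherwise, at least $K/2$ inclusion bits remain independent and uniform, so every value of $z$ has conditional probability at most $\sqrt{2/K}$. An answer is correct for at most $1+2\epsilon K/\gamma'$ values of $z$. It is therefore correct with conditional probability below $1/5$.

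The overall success probability is below $2/5$. By (8), and since $T\asymp\epsilon^2n$, a correct crawler needs
$$\Omega(n/p)=\Omega\big(\min\{n,\ t\epsilon^{-2}D_t(\epsilon^2n)^a\}\big)\tag{10}$$
queries.

**Second obstacle: the size of the bulk.** We may assume $t\le\epsilon^2n$, since otherwise (10) is $\Omega(n)$.

A *cluster* is a decorated expander with $\Theta(t)$ tips. These include three disjoint groups of $t$ tips and one spare tip. In each group, choose one uniform *terminal*. Take an even number $\nu\asymp n/t$ of clusters and three independent uniform perfect matchings on them. For each pair in the $i$-th matching, join the two $i$-th terminals by a *link*.

Attach one $T$-gadget, with $T\asymp n$, to the spare tips of $p$ fixed clusters. We have $\nu=\Omega(\epsilon^{-2})$, so (8) gives $p+1\le\nu/10$. The seed lies in one further cluster. A bulk node is named by its position and the name of its cluster. Cluster names are distinct uniform elements of $\{1,\dots,n\}$.

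With probability at least $0.99$, the matchings have spectral gap $\Omega(1)$. We check (4) in this case. Let $f_y$ be the mean of $f$ on cluster $y$. Then $\sum_y\sum_{v\in y}(f(v)-f_y)^2\lesssim\mathcal E(f)$. Comparing cluster means across links gives $\sum_y(f_y-\mu)^2\lesssim\mathcal E(f)$, where $\mu$ is their average. Both parts of (4) follow, because a cluster has $O(t)$ nodes and at most one anchor.

Compare this distribution with the one that has $\nu'=(1+\eta)\nu$ clusters, where $\nu'$ is even and $\eta\le1$ is of order $\epsilon$ with a large constant. In (9), $B\asymp\beta$ is multiplied by $1+\eta$, while $\rho$ is unchanged. The concentrations differ by more than $2\epsilon$, so a correct crawler distinguishes the two distributions.

A link is *exposed* when one of its ends is first queried. While fewer than half the tips of a group have been queried, a query there exposes a link with probability at most $2/t$. At most $2q/t$ groups are ever half queried. Thus $q$ queries expose at most $4q/t$ links in expectation. Stopping the crawler before it exceeds $q'=400q/t$ exposures costs at most $0.01$ in probability. Suppose that $q'\le\nu/10$.

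Reveal the gadget and the names of the $p+1$ special clusters at the start. Terminal positions and fresh names have the same law in both distributions. The only difference is whether an exposed link leads to a cluster that is already known.

Suppose that $e$ links of the relevant matching have been exposed, and that $j\le p+1+q'$ known clusters are available as partners. The two probabilities are
$$\theta=\frac j{\nu-2e-1},\qquad\theta'=\frac j{\nu'-2e-1}\le\frac12 .$$
Their Kullback–Leibler divergence is at most $(\theta-\theta')^2/(\theta'(1-\theta'))\lesssim\epsilon^2(p+q')/\nu$. By the chain rule, the transcripts have divergence $O(\epsilon^2q'(p+q')/\nu)$.

A correct crawler needs variation distance at least $2(2/3-0.02)-1>1/4$. Pinsker's inequality then forces $q'=\Omega(\min\{\sqrt\nu/\epsilon,\ \nu/(p\epsilon^2)\})$. The same bound holds if $q'>\nu/10$, since $\nu=\Omega(\epsilon^{-2})$. Using (8), we get
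$$q=\Omega\big(\min\{n,\ \sqrt{nt}/\epsilon,\ t\epsilon^{-2}D_t(n)^a\}\big).\tag{11}$$
The larger of (10) and (11) is $\Omega(Q_t)$. ∎

### C. Proof of Theorem 6

The query count follows from the description of the algorithm. Put $\tau'=\tau^{d/(d-1)}$, and call $v$ *heavy* if $d_v\ge(\Phi')^{1/a}\bar D$.

**Discovery.** We show that, with probability at least $0.95$, the set $S$ contains every heavy node and
$$\frac1{M_d}\sum_{v\in S}d_v^d\ \gtrsim\ \min\big\{1,\ \max\{s/n,\ \tau s/m\}\big\}.\tag{12}$$

Let $D=D_\tau(\epsilon^2n)$, so that a heavy node $v$ has $d_v\ge D\bar D$. If $D^{k-1}=\epsilon^2n$, Lemma 1 gives $\pi(A_v)\gtrsim D^d/n=\epsilon^2/D^a$. Then some state sample contains $v$, except with probability $n^{-10}$. The same is true if $\pi(A_v)>1/2$.

In the remaining case, $D^k=\epsilon^2n\tau'$ and Lemma 5 applies. The rim of $v$ has probability $\gtrsim\bar DD^{d+1}/(n\tau')=\bar D\epsilon^2/D^a$. By the Chernoff bound, $v$ occurs $\Omega(\xi_3\bar D\log n)$ times in the concatenated list, except with probability $n^{-10}$.

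The expected length of that list is $O(sM_{d+1}/M_d)=O(s\bar D)$, so its length is $O(s\bar D)$ with probability $0.99$. Each random entry is then $v$ with probability $\Omega(\xi_3\log n/s)$. A union bound over the heavy nodes shows that all are found.

For (12), the term $\tau s/m$ follows from the breadth-first search and $M_d\lesssim m$. For the term $s/n$, note that the nodes with $d_v^d\ge M_d/(2n)$ carry at least half of $M_d$. While the sampled states cover less than $M_d/4$, the next one contains a new such node with probability at least $M_d/(4Z)=\Omega(1)$. This is because a state contains the node sample derived from it. The Chernoff bound now gives (12).

**Calibration.** If trials succeed with probability $\theta$, the number needed for $r$ successes has mean $r/\theta$ and variance at most $r/\theta^2$. By Chebyshev's inequality, the probability that step 2 solves for $\hat Z$ and obtains a value outside $(1\pm\epsilon/10)Z$ is at most $0.01$.

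By Markov's inequality, A or B is complete with probability $0.99$ if its success probability is $\Omega(1/\Phi')$. The same holds for C if its success probability is $\Omega(1/\tau)$.

Suppose that discovery succeeded and that a heavy node exists. Then $v^*$ has the maximum degree $\Delta$ of $G$. If $\Phi'\ge\epsilon\sqrt{\min\{m/\tau,n\}}$, the right side of (12) is $\Omega(1/\Phi')$, so A suffices. Otherwise $\Phi'\ge D_\tau(n)^a$. Now write $D=D_\tau(n)$, so that $\Delta\ge D\bar D$. There are three cases.

* If $D^{k-1}=n$, then $\Delta^d/M_d\ge D^d/n=D^{-a}$, so A suffices.
* If $\pi(A_{v^*})>1/2$, then $\Delta^d\gtrsim M_d$ by Lemma 1(c), so A suffices.
* Otherwise $D^k=n\tau'$, and $\mathcal R$ is the whole rim of $v^*$. By Lemma 5, C succeeds with probability $\Omega(1/\tau)$, and B with probability $\gtrsim D^{d+1}/(n\tau')=D^{-a}$.

So, with probability at least $0.9$, no node outside the final set $S$ is heavy, and either $\hat Z$ is accurate or $S=\emptyset$.

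**Estimation.** Condition on this event. By the property of Grow, $ZY_i$ is an unbiased estimate of the number of type-$i$ sets owned outside $S$. Likewise, $Y_i'$ is unbiased for those owned inside $S$.

Each summand of $ZY_i$ is nonnegative and at most $O(Z\Phi'\bar D^a)=O(\Phi'C)$. Each summand of $Y_i'$ is nonnegative and at most $O(C)$. Therefore
$$\operatorname{Var}(ZY_i+Y_i')\lesssim\Phi'C\,C_i/s\lesssim\epsilon^2C^2/\xi_3 .$$
With probability $0.99$ we thus have $\sum_i|ZY_i+Y_i'-C_i|\le\epsilon C/10$.

If $S=\emptyset$, the value of $\hat Z$ cancels in the normalization. Otherwise, replacing $Z$ by $\hat Z$ keeps the total error below $\epsilon C/2$. In both cases the normalized vector is within $\epsilon$ of $(c_i)_i$ in $\ell_1$. ∎

### D. Proof of Theorem 7

**(a)** Let $v$ have the maximum degree $\Delta$. A block has $l-2=a$ interior states, so $W\lesssim M_d\Delta^a$ and $W/C\lesssim(\Delta/\bar D)^a$. By Lemma 1(d), $\Delta^{k-1}\le M_{k-1}\le n\bar D^{k-1}$, so $\Delta/\bar D\le n^{1/(k-1)}$.

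If $\pi(A_v)>1/2$, then $M_d\lesssim\Delta^d$, and hence $\bar D\gtrsim\Delta$. Otherwise Lemmas 1(a) and 5 give
$$n\bar D^k\ge M_{k-1}\gtrsim\sum_X\Delta_X^{k-d}\gtrsim\frac{\Delta^d}\tau\,b_v^{k-d}\asymp\Delta^k\tau^{-\frac{k-1}{d-1}} .$$
Thus $\Delta/\bar D\lesssim\hat D$ in both cases.

When all $\alpha_i>0$, the weight credited to type $i$ at one step lies in $[0,W]$ and has mean $C_i$, with or without CSS. Blocks that start $j\ge l$ steps apart have correlation at most $\lambda^{j-l+1}$. By (3), the average over $q$ steps has variance $O(\tau WC/q)$. Chebyshev's inequality finishes the proof.

**(b)** Take $t$ as in Appendix B, and let the bulk be one decorated expander of size $\Theta(n)$. Let $T$ be a small constant times $n$. Put
$$\sigma=\lfloor t^{1/(d-1)}\rfloor,\qquad D=\min\{T^{1/(k-1)},\ (T\sigma^{k-1})^{1/k}\},\qquad N=\lfloor T/D^{k-1}\rfloor\ge1,$$
and let $b$ be the smallest cell size that is at least $D/\sigma$.

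We have $N\sigma^{d-1}\le D/\sigma\le b$. If the first term defines $D$, this follows from $N=1$ and the upper bound on $\tau$. If the second does, it follows from $N\le D/\sigma^{k-1}$.

Let $G^-$ consist of the bulk and $\sigma$ towers whose top cells have size $b$. Obtain $G$ by joining $N$ hubs to all the top cells. Both are tower graphs with parameter $t$. The towers add $O(\sigma b^k)=O(T)$ connected $k$-sets. For small $T/n$, they move the concentration of $g$ by at most $\gamma/2$.

The hubs add $\Theta(ND^{k-1})=\Theta(T)$ sets. Choose $J$ so that the bulk concentration differs by at least $\gamma$ from the fraction of these sets that induce $g$. The concentrations in $G$ and $G^-$ then differ by $\Omega(1)$.

In $G^{(d)}$, the states containing a hub have total degree $O(ND^d)=o(n)$. The number of edges between them and the other states is $O(N\sigma b^d)=O(n/(tD^a))$. At stationarity, both the simple and the non-backtracking walk traverse a uniform directed edge at every step. For a small constant $c$, they therefore avoid the hubs for $c\,tD^a$ steps with probability at least $0.9$.

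Conditioned on avoiding the hubs, the initial edge and each single transition have their laws for $G^-$. So the walks for $G$ and $G^-$ can be coupled to agree on this event. The degree of a state without hubs differs between the two graphs by a factor $1+O(N/b)=1+o(1)$. Hence the two normalized outputs differ by $o(1)$, with or without CSS and NB. For small constant $\epsilon$, they cannot both be correct with probability $2/3$. Finally, $tD^a\ge\tau\hat D^a/\log^{O(1)}n$. ∎
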